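\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\codim}{codim}

\title{One Child More: The Exact Identifiability Condition\\ for a Latent Layer of a Deep Discrete Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Discrete Encoders (DDEs) are generative models built from binary latent layers. Their identifiability theory rests on a model with one layer of $K$ binary latent variables whose joint law is unrestricted. The standard sufficient conditions for this model come from Kruskal's theorem and require $2K+1$ children. We determine exactly which graphs make it generically identifiable. For binary responses and $K\ge14$, the graph, the coefficients and the latent law are generically identifiable if and only if every nonempty set of latent variables has more children than members. In particular $K+1$ children can suffice, although the underlying tensor decomposition is then far from unique. The characterization extends to noisy-OR networks and, for $K\ge15$, to any mixture of Bernoulli, Poisson and Normal responses. For a DDE with $D$ latent layers and an unrestricted, sufficiently wide top layer of width $k$, it reduces the sufficient number of binary responses from $2^D(k+1)-1$ to $k+2^D-1$. The proof is a rigidity theorem for the span of the mixture components, obtained by degenerating the model to a binary linear code.
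\end{abstract}

\section{Introduction}

The latent variables of a generative model can be interpreted only if the data determine them. With this motivation, \citet{LG} introduced Deep Discrete Encoders, in which each binary latent layer generates a wider layer below it through generalized linear models. Their analysis treats one layer at a time and leaves the law of the upper layer unrestricted. The central question is therefore which bipartite graphs make this \emph{saturated} one-layer model identifiable.

\citet{LG} prove generic identifiability under their Condition C. It asks for two disjoint sets of children that are each perfectly matched with the $K$ latent variables, and for a further child of every latent variable outside both sets. Each layer must then be more than twice as wide as the one above it. The factor two comes from the theorem of \citet{Kr}, and it recurs throughout the literature on binary latent variables. The definition of a DDE, in contrast, asks only that each layer be wider than the one above. We show that this weaker requirement is the correct one for the saturated model, once it is imposed on every subset of the layer.

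\begin{theorem*}[Informal version of Theorem \ref{thm:main}]
A saturated layer of at least $14$ binary latent variables with binary logistic children and an unknown graph is generically identifiable if and only if any $s\ge1$ latent variables together have at least $s+1$ children.
\end{theorem*}

No uniqueness theorem for tensor decompositions can give this result. With $K+1$ children, the observed table has $2^{K+1}$ cells, while a decomposition into $2^K$ product terms has $(K+2)2^K$ parameters. We study instead the linear span of the $2^K$ mixture components. Our main technical result says that, for generic coefficients, no other model can reproduce more than $23/24$ of the dimensions of this span. There are only polynomially many coefficients, so all competing models together miss almost every point of it.

\emph{For deep models}, the same result gives much narrower identifiable architectures when the top-layer law is unrestricted. Only the excess of each width over the top width needs to double. For example, five latent layers with $16$ variables at the top can be identified from $47$ binary responses, where Condition C needs $543$. We also prove that the Fisher information is generically nonsingular, which the estimation theory of \citet{LG} assumes.

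\medskip\noindent\textbf{Organization.} Section \ref{sec:model} defines the models. Section \ref{sec:theory} states the results and compares them with earlier work. Section \ref{sec:disc} describes what remains open. The Supplement contains all proofs.

\section{Saturated Layers and Deep Discrete Encoders}\label{sec:model}

\noindent\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $e_k$ for a unit vector, and $\oplus$ for addition modulo two. A \emph{symmetry} of $\{0,1\}^K$ permutes the coordinates and complements some of them. For a matrix $B$, $B_{\cF}$ is the submatrix with rows $\cF$ and $\col B$ is the column space.

\subsection{Model Definition}

In the \emph{one-layer saturated model}, the latent vector $A\in\{0,1\}^K$ has an arbitrary strictly positive law $\pi$. A real $J\times(K+1)$ matrix $B=(\beta_0,\dots,\beta_K)$ defines the linear predictors
\[
\eta(a)=\beta_0+\sum_{k=1}^K a_k\beta_k\in\R^J .
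\]
Given $A=a$, the responses $Y_1,\dots,Y_J$ are independent, and each has one of three known types. A binary response is Bernoulli with log odds $\eta_j(a)$. A Poisson response has mean $e^{\eta_j(a)}$. A Normal response has mean $\eta_j(a)$ and unknown variance $\gamma_j>0$. The graph $G$ has an edge $k\to j$ when $\beta_{jk}\ne0$. For $S\subseteq[K]$, $\ch(S)$ is the set of responses with a parent in $S$.

A \emph{DDE with a saturated top layer} has binary latent layers $A^{(D)},\dots,A^{(1)}$ of widths $K^{(D)},\dots,K^{(1)}$, and observed layer $A^{(0)}=Y$ of width $K^{(0)}=J$. The top layer has an arbitrary strictly positive law $p$. Layer $d$ generates layer $d-1$ as above, with coefficients $B^{(d)}$ and graph $G^{(d)}$. In \citet{LG}, $p$ is a product law.

Two parameter values are \emph{equivalent} if one is obtained from the other by relabeling each latent layer with a symmetry. For coefficient matrices, $B'\sim B$ means that $\eta'=\eta\circ\sigma$ for a symmetry $\sigma$. The sign convention of \citet{LG} removes the complementations and leaves only the permutations.

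\begin{definition}[Generic identifiability]
A parameter value is identifiable if every parameter value with the same widths and the same law of $Y$ is equivalent to it. The model with given graphs is generically identifiable if Lebesgue-almost every parameter value with those graphs is identifiable.
\end{definition}

As in \citet{LG}, the competing parameter value may have any graph and need not be generic. The definition therefore includes recovery of the graph.

\subsection{Connections with Existing Models}

With binary responses, a DDE is a sigmoid belief network \citep{Ne}. The one-layer saturated model is the linear logistic model of cognitive diagnosis \citep{Ma}, where $G$ is called the $Q$-matrix. Replacing the logit link by the log link gives, after exchanging the two response values, a noisy-OR network with arbitrarily dependent causes.

\section{Theoretical Guarantees}\label{sec:theory}

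\subsection{Identifiability of One Layer}

Our first result is an exact characterization in terms of the following condition.
\begin{enumerate}
\item[H.] Every nonempty set $S\subseteq[K]$ with no Poisson or Normal child satisfies
\[|\ch(S)|\ge|S|+1 .\]
\end{enumerate}

\begin{theorem}[Exact condition for generic identifiability]\label{thm:main}
Consider the one-layer saturated model with graph $G$.
\begin{enumerate}
\item[(a)] If Condition H fails, then almost every parameter value gives the same law of $Y$ as infinitely many inequivalent values with the same graph. This holds for every $K$.
\item[(b)] Suppose that Condition H holds, all responses are binary, and $K\ge14$. Then the model is generically identifiable. More precisely, for almost every $B$ with graph $G$, the parameter $(B,\pi)$ is identifiable and has nonsingular Fisher information for all $\pi$ outside a semialgebraic set of codimension at least
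\[2^K/24-2K(K+1)>0 .\]
\item[(c)] If Condition H holds and $K\ge15$, then the model is generically identifiable for any combination of the three response types.
\end{enumerate}
\end{theorem}

The Fisher information treats all entries of $B$ as free, including those that are zero. In (b) and (c), the number $K$ is also determined, as the smallest width that fits the law of $Y$. Indeed, a narrower model could be padded with childless latent variables to give an inequivalent model of width $K$.

For binary responses, Condition H is Hall's marriage condition with surplus one. It can be checked in polynomial time: for each $k$, duplicate the latent variable $k$ and test for a matching that covers all latent variables.

\begin{example}[Illustration of Condition H]
Let $K\ge14$ and let the responses be binary. The fully connected model is generically identifiable exactly when $J\ge K+1$. The chain in which $A_k$ has only the children $Y_k$ and $Y_{k+1}$ is also generically identifiable. A graph in which three latent variables have the same three children and no others is never generically identifiable. Thus having three children per latent variable is neither necessary nor sufficient.
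\end{example}

Some lower bound on $K$ is needed. The fully connected model with $J=K+1$ has more parameters than free cell probabilities when $(K+1)^2>2^K$, that is, when $K\le5$. Genericity in $\pi$ is needed too. If each latent variable has exactly two children, both binary and with no other parent, then Condition H holds, but independent latent variables give five parameters for each $2\times2$ table.

We next state the result on which the proof rests. For binary responses, let $T(B)$ be the $2^J\times2^K$ matrix with entries $\PP(Y=y\mid A=a)$, so that $Y$ has law $T(B)\pi$. Write $\dot T$ for its derivative at $B$ in a direction $\dot B\in\R^{J\times(K+1)}$. For fixed $B$, define the subspaces
\[
N(B')=\{\pi\in\R^{2^K}:T(B)\pi\in\col T(B')\},\qquad
\dot N(\dot B)=\{\pi\in\R^{2^K}:\dot T\pi\in\col T(B)\}.
\]
The first contains every latent law whose observed law can be reproduced with coefficients $B'$. The second is its infinitesimal version.

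\begin{proposition}[Rigidity of the column space]\label{prop:rigid}
Let $K\ge1$, let all responses be binary, and let $G$ satisfy Condition H. For almost every $B$ with graph $G$, the matrix $T(B)$ has rank $2^K$, and
\[
\codim N(B')\ge 2^K/24\ \text{ for all }B'\not\sim B,\qquad
\codim\dot N(\dot B)\ge 2^K/4\ \text{ for all }\dot B\ne0 .
\]
\end{proposition}

The idea is the following. Switching on the latent variable $k$ of a competing model multiplies half of its mixture components by one function, $y\mapsto e^{\beta'_k\cdot y}$, up to scalars. If the two column spaces nearly agree, this multiplication maps about half of the true column space back into it. We show that such multipliers must come from the true latent variables. To do so, we allow complex coefficients and let the true ones approach a point at which the components become the characters of a binary linear code. Condition H is exactly what is needed for the graph to carry the code that we use.

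\begin{remark}[Log link]
Proposition \ref{prop:rigid} and Theorem \ref{thm:main} also hold when the binary responses satisfy $\PP(Y_j=1\mid A=a)=e^{\eta_j(a)}$ with $\eta_j<0$. The proof of the proposition uses only that the columns of $T(B)$ are proportional to the functions $y\mapsto e^{\eta(a)\cdot y}$. For the log link this is true after the fixed invertible linear map that sends a law to its moments $\mathbb E\prod_jY_j^{y_j}$. The other arguments are unchanged.
\end{remark}

\subsection{Identifiability of Deep Models}

Below the top of a DDE, the law of a layer is no longer generic among all laws. It still ranges over a large linear family, and each latent variable that is linked to the top saves one child. We say that layer $d$ satisfies Condition L if there are a set $R$ of variables in layer $d$ and a set $\cM$ of variables in layer $d-1$ with the following properties.
\begin{enumerate}
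\item[L1.] The variables in $R$ are the endpoints of $|R|$ vertex-disjoint directed paths from the top layer. Paths have length zero if $d=D$.
\item[L2.] Either $R$ is empty or $2^{|R|}>48K^{(d)}(K^{(d)}+1)$.
\item[L3.] $G^{(d)}$ contains a perfect matching between $[K^{(d)}]\setminus R$ and $\cM$, and it satisfies Condition H after $\cM$ is deleted.
\end{enumerate}

\begin{theorem}[Generic identifiability of narrow DDEs]\label{thm:deep}
Consider a DDE with a saturated top layer.
\begin{enumerate}
\item[(a)] If the responses are binary and every layer $d\in[D]$ satisfies Condition L, then the model is generically identifiable and its Fisher information is generically nonsingular. If $R=\emptyset$ can be taken in every layer, both conclusions hold for each fixed top-layer law and almost all coefficients.
\item[(b)] If every response is Poisson or Normal, generic identifiability holds when layers $2,\dots,D$ satisfy Condition L and every variable of layer $1$ has a child.
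\item[(c)] If every response is Poisson or Normal, $D=2$ and $K^{(2)}\ge14$, then the model is generically identifiable if and only if every variable of layer $1$ has a child and $G^{(2)}$ satisfies Condition H.
\end{enumerate}
\end{theorem}

Condition C implies Condition L with $R=\emptyset$: take one of its two matched sets as $\cM$. Hence part (a) contains the generic identifiability theorem of \citet{LG} for binary responses. The other extreme is $|R|=K^{(D)}$ in every layer. It permits
\[
K^{(d-1)}=2K^{(d)}-K^{(D)}+1,\qquad\text{and hence}\qquad J=K^{(D)}+2^D-1,
\]
provided that $2^{K^{(D)}}>48K^{(1)}(K^{(1)}+1)$. Condition C requires $J\ge2^D(K^{(D)}+1)-1$.

\begin{example}[A narrow deep model]
Take widths $16,17,19,23,31,47$ from top to bottom. In layer $d$, give variable $k$ the children $k$ and $k+1$. If $k>16$, give it also the child $K^{(d)}+k-15$. Condition L holds with $R=[16]$, and it continues to hold when any further edges are added between adjacent layers.
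\end{example}

We now compare these results with the literature. \citet{AMR} used Kruskal's theorem to identify a generic mixture of $2^K$ product laws from $2K+1$ binary variables. The two-matching conditions of \citet{CCL}, \citet{GX}, \citet{LG} and \citet{ZWG} have the same count. The pure-child conditions of \citet{Gu2} and \citet{FG}, and the double triangular condition of \citet{LG2}, need at least $2K$ children. Several of these results allow more general conditional laws than ours, or hold for all latent laws. We know of no earlier condition that identifies the saturated model with binary logistic responses from fewer than $2K$ children.

Exact characterizations are known for Boolean models, in which a response depends on a conjunction or disjunction of its parents \citep{GX,LX}. The closest predecessor of Theorem \ref{thm:main} is \citet{Gu1}. That paper shows that, when each response has a single parent, two children per latent variable are necessary and sufficient for generic identifiability. This is Condition H for such graphs, and the observation that dependence among latent variables helps identification is due to that work.

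Several ingredients of the proof have precedents. The forest associated with Condition H is due to \citet{Lo}. Error-correcting codes were used to compute dimensions of mixture models and Boltzmann machines by \citet{CGG} and \citet{CMS}. Imaginary network weights were used to encode parity constraints by \citet{DLD}. Lemma \ref{lem:flip} is an approximate form of the classical comparison of tensor slices \citep{LRA}.

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} determines generic identifiability of the saturated model for every graph with at least $15$ latent variables. For binary responses, Condition H is not sufficient when $K\le5$, and we have not decided its sufficiency for $6\le K\le13$. Our argument uses the multiplicative structure of the logit and log links and does not cover the probit link.

For deep models, Theorem \ref{thm:deep} is an exact characterization only in case (c). Its reduction in width needs a saturated top layer. We do not know whether Condition H in every layer suffices when that top layer is wide. Finally, we give no quantitative lower bound on the Fisher information, so the statistical cost of working close to Condition H remains open.

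\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplement\end{center}

Section \ref{sec:pf-thm} derives the theorems from Proposition \ref{prop:rigid}. Section \ref{sec:pf-prop} proves the proposition.

\section{Proof of Theorems}\label{sec:pf-thm}

\subsection{Reduction to a Forest}

\begin{lemma}[\citealp{Lo}]\label{lem:forest}
Suppose that $|\ch(S)|\ge|S|+1$ for all nonempty $S\subseteq[K]$. Then one can choose a pair of children for each $k$ so that the $K$ pairs are the distinct edges of a forest on $[J]$.
\end{lemma}

\begin{proof}
By the theorem of \citet{Ra}, subsets $E_1,\dots,E_K$ of a matroid have an independent transversal if $\bigcup_{k\in S}E_k$ has rank at least $|S|$ for every $S$. Let $E_k$ be the set of all pairs of children of $k$, in the graphic matroid. The connected components of $\bigcup_{k\in S}E_k$ have vertex sets $\ch(S_i)$ for a partition $(S_i)$ of $S$. Its rank is therefore $\sum_i(|\ch(S_i)|-1)\ge|S|$.
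\end{proof}

We write $\cF$ for the set of vertices covered by the forest. Then $|\cF|\le2K$. The graph restricted to $\cF$ still satisfies Condition H, because $s\ge1$ edges of a forest cover at least $s+1$ vertices.

Let $\cN$ be the collection of subspaces $N(B')$ and $\dot N(\dot B)$ associated with the matrix $B_\cF$, where $B'\not\sim B_\cF$ and $\dot B\ne0$. It consists of two semialgebraic families, parametrized by the entrywise exponential of $B'$ and by $\dot B$. Each family has at most $2K(K+1)$ parameters.

\begin{lemma}\label{lem:union}
Consider a semialgebraic family of linear subspaces of $\R^n$, each of codimension at least $c$, indexed by a subset of $\R^m$. Its union is a semialgebraic cone of codimension at least $c-m$. The same bound holds for its intersection with the probability simplex, relative to the simplex.
\end{lemma}

\begin{proof}
The set of pairs consisting of an index and a point of the corresponding subspace has dimension at most $m+n-c$. Projection does not increase semialgebraic dimension \citep{BCR}. For the last assertion, the cone over a nonempty subset of the simplex has dimension one larger than that subset.
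\end{proof}

For a set $\cM$ of binary responses disjoint from $\cF$, and for $w\in\{0,1\}^\cM$, let $W_w$ be the diagonal matrix with entries $\PP(Y_\cM=w\mid A=a)$. If $\cM$ is empty, the only such matrix is the identity.

\begin{lemma}\label{lem:lift}
Let all responses be binary. Suppose that $T=T(B_\cF)$ is injective and that no member of $\cN$ contains all the vectors $W_w\pi$. Then $(B,\pi)$ is identifiable, and the map from $(B,\pi)$ to the law of $Y$ has injective differential there.
\end{lemma}

\begin{proof}
Let $(B',\pi')$ give the same law. The table $\PP(Y_\cF=\cdot\,,Y_\cM=w)$ equals $TW_w\pi$ and also lies in $\col T(B'_\cF)$. The hypothesis forces $B'_\cF\sim B_\cF$, and after relabeling we may assume equality. Injectivity of $T$ gives $\pi'=\pi$. For $j\notin\cF$, the table $\PP(Y_\cF=\cdot\,,Y_j=1)$ then determines $\pi_a\PP(Y_j=1\mid A=a)$ for every $a$. Hence it determines row $j$ of $B$.

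Now let $(\dot B,\dot\pi)$ lie in the kernel of the differential. Differentiating $TW_w\pi$ shows that $\dot TW_w\pi\in\col T$ for every $w$, so $\dot B_\cF=0$. Then $T\dot\pi=0$, so $\dot\pi=0$. Differentiating $\PP(Y_\cF=\cdot\,,Y_j=1)$ finally gives $\dot\eta_j(a)=0$ for all $a$ and all $j\notin\cF$.
\end{proof}

For a strictly positive law on a finite sample space, injectivity of the differential is equivalent to nonsingularity of the Fisher information. Below, we pass from statements about almost every $B$ and then almost every $\pi$ to joint statements by Fubini's theorem. The exceptional sets involved are Borel sets.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:deep}}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $S$ be a minimal set violating Condition H. If $\ch(S)$ is empty, the conditional law of $A_S$ given the other latent variables can be changed freely. Otherwise $|\ch(S)|=|S|$. This is clear for a singleton, and for a larger set it follows from minimality by deleting one element. By minimality and Hall's theorem, $S$ is perfectly matched with $\ch(S)$.

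For each value $b$ of $A_{S^c}$, let $T_b(B)$ be the square matrix of conditional probabilities of $Y_{\ch(S)}$ given $A_S$ and $A_{S^c}=b$. When the only nonzero coefficients in the columns $S$ are those of the matching, this matrix is a Kronecker product of invertible $2\times2$ matrices. By analyticity, all $T_b(B)$ are invertible for almost every $B$ with graph $G$.

Obtain $B'$ by slightly changing the intercept of one child of $S$, and put
\[
\pi'(\cdot,b)=T_b(B')^{-1}T_b(B)\,\pi(\cdot,b).
\]
This vector is positive for small changes. It has total mass one because both matrices have unit column sums. The joint law of $(Y_{\ch(S)},A_{S^c})$ is unchanged, and the remaining responses depend only on $A_{S^c}$. So the law of $Y$ is unchanged. In both cases we obtain a continuum of parameter values, whereas equivalence classes are finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
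Apply Proposition \ref{prop:rigid} to $B_\cF$. By Lemma \ref{lem:union}, the union of the members of $\cN$ has codimension at least $2^K/24-2K(K+1)$. This number is positive for $K\ge14$. Outside the union, Lemma \ref{lem:lift} applies with $\cM=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $\cO$ be the set of Poisson and Normal responses. Let $S_0$ be the set of their parents and $S_1=[K]\setminus S_0$. Consider a competing parameter value with the same law of $Y$.

\emph{Step 1: the variables in $S_0$.} Distinct products of Poisson and Normal laws are linearly independent \citep{Te,YS}. Since $\pi$ and $\pi'$ are positive, the variances agree and the maps $\eta_\cO$ and $\eta'_\cO$ have the same range. For almost every $B$, the columns of $B_\cO$ indexed by $S_0$ satisfy no nontrivial integer linear relation. There is then a unique surjection $\phi:\{0,1\}^K\to\{0,1\}^{S_0}$ with $\eta'_\cO(a)=\eta_\cO(\phi(a))$, where $\eta_\cO$ is viewed as a function of the coordinates in $S_0$.

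On $\{a_k=0\}$, the difference $\eta'_\cO(a+e_k)-\eta'_\cO(a)$ is constant. As there are no integer relations, $\phi(a+e_k)-\phi(a)$ is constant too. Thus $\phi$ is affine. A nonconstant affine function from a cube to $\{0,1\}$ is a coordinate or its complement, and surjectivity makes these coordinates distinct. After relabeling, $\phi(a)=a_{S_0}$ and $B'_\cO=B_\cO$.

Using linear independence again, for each value of the binary responses, we see that both models give the same joint law of $A_{S_0}$ and the binary responses. If $S_1$ is empty, this proves identifiability, for every $K$ and every positive $\pi$.

\emph{Step 2: the variables in $S_1$.} Write $a=(b,c)$ with $b\in\{0,1\}^{S_0}$ and $c\in\{0,1\}^{S_1}$. Choose a forest for $S_1$, with vertex set $\cF$. For each $b$, the map $c\mapsto\eta_\cF(b,c)$ defines a coefficient matrix $B_b$ for a layer of width $|S_1|$. For almost every $B$, Proposition \ref{prop:rigid} holds for all these matrices. Define $B'_b$ in the same way.

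Suppose that $B'_b\sim B_b$ for more than half of the values $b$. Using one such value, relabel $S_1$ so that $B'_\cF$ and $B_\cF$ agree in the columns $S_1$. Then $\eta'_\cF-\eta_\cF$ is an affine function of $b$ alone. It vanishes whenever $B'_b\sim B_b$, because equivalence preserves the average of the linear predictor over $c$. A nonzero affine function vanishes on at most half of a cube, so $B'_\cF=B_\cF$. The matrices $T(B_b)$ are injective, and $\pi$ and the remaining rows are determined as in Lemma \ref{lem:lift}.

Otherwise $B'_b\not\sim B_b$ for at least half of the values $b$. Then $\pi$ lies in
\[
\{\pi:\ T(B_b)\pi(b,\cdot)\in\col T(B'_b)\text{ for all }b\},
\]
a subspace of codimension at least $2^{|S_0|-1}2^{|S_1|}/24=2^K/48$. These subspaces form a semialgebraic family with at most $2K(K+1)$ parameters. For $K\ge15$ we have $2^K/48>2K(K+1)$, so almost every $\pi$ avoids all of them by Lemma \ref{lem:union}.
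\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
(a) Fix a layer $d$, and write $K=K^{(d)}$ and $B=B^{(d)}$. Choose a forest with vertex set $\cF$ disjoint from $\cM$. The law of layer $d$ is $\Pi p$, where the matrix $\Pi$ depends on the coefficients above that layer. We claim that, for almost all coefficients,
\begin{equation}\label{eq:span}
\sum_{w\in\{0,1\}^\cM}W_w\col\Pi=\R^{2^K}.
\end{equation}
By analyticity, it suffices to check one point. Set the coefficients on the paths of L1 and on the matching of L3 to one, and all other coefficients to zero. Every path is then an invertible binary channel, so $\col\Pi$ contains all functions of $a_R$. The diagonals of the matrices $W_w$ span all functions of $a_{R^c}$. Products of these functions span $\R^{2^K}$, which proves the claim.

Suppose first that $R\ne\emptyset$. Fix coefficients for which \eqref{eq:span} holds and Proposition \ref{prop:rigid} applies to $B_\cF$. For $N\in\cN$, let
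\[
\mathcal P(N)=\{p:\ W_w\Pi p\in N\text{ for all }w\}.
\]
The space $N$ contains $\sum_wW_w\Pi\,\mathcal P(N)$, and there are $2^{K-|R|}$ values of $w$. By \eqref{eq:span},
\[
2^K/24\le\codim N\le2^{K-|R|}\codim\mathcal P(N).
\]
Hence $\codim\mathcal P(N)\ge2^{|R|}/24>2K(K+1)$. By Lemma \ref{lem:union}, almost every $p$ lies in no $\mathcal P(N)$. This is the hypothesis of Lemma \ref{lem:lift} for $\pi=\Pi p$.

If $R=\emptyset$, fix any positive $p$. At the point used above, $\Pi p$ is positive and the $W_w$ span all diagonal matrices. So the vectors $W_w\Pi p$ span $\R^{2^K}$ for almost all coefficients. The members of $\cN$ are proper subspaces, and the hypothesis of Lemma \ref{lem:lift} holds again.

We now apply Lemma \ref{lem:lift} for $d=1,\dots,D$ in turn. At each step, the law of layer $d-1$ determines $B^{(d)}$ and the law of layer $d$, up to a relabeling of that layer. The same induction shows that the differential is injective.

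(b) Use Step 1 in the proof of Theorem \ref{thm:main}(c) for $d=1$, and part (a) for the other layers.

(c) Sufficiency is part (b) with $R=[K^{(2)}]$. For necessity, the intercept of a childless variable in layer $1$ does not affect the law of $Y$. If $G^{(2)}$ violates Condition H, Theorem \ref{thm:main}(a) gives infinitely many parameter values with the same law of layer $1$.
\end{proof}

\section{Proof of Proposition \ref{prop:rigid}}\label{sec:pf-prop}

\subsection{Additional Notation}

We work in the algebra of complex functions of $y\in\{0,1\}^J$, with pointwise multiplication. An \emph{exponential} is a function $x(y)=\prod_jx_j^{y_j}$ with all $x_j\in\C\setminus\{0\}$. Exponentials form a group. A \emph{complex parameter} is a tuple $z=(z_0,\dots,z_K)$ of exponentials. Its columns and their span are
\[
v(a)=z_0\prod_{k=1}^Kz_k^{a_k},\qquad V(z)=\operatorname{span}\{v(a):a\in\{0,1\}^K\}.
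\]
We write $z'\sim z$ if $v'=v\circ\sigma$ for a symmetry $\sigma$. Let $\cZ_G$ be the set of complex parameters in which each $z_k$, $k\ge1$, depends only on the coordinates in $\ch(\{k\})$. It is an algebraic torus, and hence irreducible.

A real matrix $B$ corresponds to $z_k(y)=e^{\beta_k\cdot y}$. The columns of $T(B)$ are positive multiples of the $v(a)$, and the two notions of equivalence agree. A proper algebraic subset of $\cZ_G$ corresponds to a null set of matrices $B$. So it suffices to prove the proposition for complex parameters outside such a subset.

\paragraph{The code point.} Take the forest of Lemma \ref{lem:forest}. Root each tree, and let $h(k)$ be the endpoint of edge $k$ farther from the root. The vertices $h(1),\dots,h(K)$ are distinct. Let $c_k\in\{0,1\}^J$ be the indicator vector of the two endpoints of edge $k$, and put
\[
\chi_a(y)=(-1)^{\sum_ka_k\,c_k\cdot y},\qquad V_*=\operatorname{span}\{\chi_a:a\in\{0,1\}^K\}.
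\]
The $\chi_a$ are the columns of $z_*=(1,\chi_{e_1},\dots,\chi_{e_K})\in\cZ_G$. The $c_k$ are independent modulo two, so the $\chi_a$ are distinct characters and $\dim V_*=2^K$. Also $\chi_a\chi_\alpha=\chi_{a\oplus\alpha}$.

Let $(\tau_jf)(y)=f(y\oplus e_j)$. We use three properties of $V_*$.
\begin{enumerate}
\item[(P1)] $\tau_j\chi_a=\pm\chi_a$, so $\tau_jV_*=V_*$.
\item[(P2)] Every $f\in V_*$ is \emph{even}, meaning that $f(\mathbf1-y)=f(y)$. This holds because each $c_k$ has two nonzero entries.
\item[(P3)] An element of $V_*$ that vanishes on $\{y_j=0\}$, or on $\{y_j=1\}$, is zero. This follows from (P2).
\end{enumerate}

\paragraph{Sequences.} Limits of subspaces are taken in the Grassmannian, which is compact. If $E_n\to E$, then $E$ is exactly the set of limits of convergent sequences $f_n\in E_n$. We pass freely to subsequences, keeping the original indices, so that dimensions are constant and the subspaces under discussion converge.

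We will approach $z_*$ from a prescribed direction. Consider parameters $z_n\in\cZ_G$ with columns
\begin{equation}\label{eq:approach}
v_n(a)=\chi_a\exp\Big\{\Big(\delta_{n,0}+\sum_ka_k\delta_{n,k}\Big)\cdot y\Big\},
\qquad \delta_{n,0}\to0,\quad n\delta_{n,k}\to e_{h(k)}\ \ (k\in[K]).
\end{equation}
Then $v_n(a)\to\chi_a$ and $V_n:=V(z_n)\to V_*$.

\subsection{Proof of the Proposition}

We state four lemmas, whose proofs are given in the next subsection. The first says that a large part of a span of exponentials becomes almost invariant under flips in the limit.

\begin{lemma}\label{lem:flip}
Let $U_n$ be $u$-dimensional spaces spanned by exponentials. Let $E_n\subseteq U_n$ have codimension $m$, and suppose that $E_n\to E\subseteq V_*$. Then, for every $j$, the space $E\cap\tau_jE$ has codimension at most $m$ in $E$.
\end{lemma}

The second prevents competing coefficients from escaping to infinity.

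\begin{lemma}\label{lem:limit}
In the setting of Lemma \ref{lem:flip}, suppose that $u>2m$. Let $x_n$ be exponentials such that $x_nE_n$ converges to a subspace of $V_*$. Then a subsequence of $x_n$ converges to some $\chi_\alpha$.
\end{lemma}

For a map $\Delta:\{0,1\}^K\to\C^J$, define operators $L_j$ on $V_*$ by $L_j\chi_a=\Delta_j(a)\chi_a$, and put
\[
Lf=\sum_jy_j\,L_jf,\qquad N_\Delta=\{f\in V_*:Lf\in V_*\}.
\]

\begin{lemma}\label{lem:tangent}
For every $j$, $N_\Delta\cap\tau_jN_\Delta\subseteq\ker L_j$. If $\Delta$ is affine and nonzero, then $N_\Delta$ has codimension at least $2^{K-2}$ in $V_*$.
\end{lemma}

The last lemma uses the direction of approach in \eqref{eq:approach} to single out the true latent variables.

\begin{lemma}\label{lem:unit}
In the setting of Lemma \ref{lem:limit}, suppose also that $E_n\subseteq V_n$, $x_nE_n\subseteq V_n$, $x_n\ne1$ and $x_n\to\chi_\alpha$. Then $\alpha\ne0$. If moreover $u-3m>2^{K-2}$, then $\alpha$ is a unit vector.
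\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
The columns $v(a)$ are independent at $z_*$, and hence outside a proper algebraic subset of $\cZ_G$.

For the infinitesimal bound, let $\Delta(a)=\dot\beta_0+\sum_ka_k\dot\beta_k$. Modulo $V(z)$, column $a$ of $\dot T$ is a nonzero multiple of $(\Delta(a)\cdot y)v(a)$. Consider the pairs $(z,[\Delta])$, with $[\Delta]$ in the projective space of affine maps, for which the functions $v(a)$ and $(\Delta(a)\cdot y)v(a)$ together span fewer than $2^K+2^{K-2}$ dimensions. These pairs form a Zariski closed set. Projection along a projective space is a closed map, so its image in $\cZ_G$ is Zariski closed. By Lemma \ref{lem:tangent}, the image does not contain $z_*$. This proves the bound on $\codim\dot N(\dot B)$.

It remains to show that the set
\[
\mathcal B=\big\{z\in\cZ_G:\ \dim\big(V(z)\cap V(z')\big)>\tfrac{23}{24}\,2^K\text{ for some complex }z'\not\sim z\big\}
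\]
lies in a proper algebraic subset. It is the projection of a set defined by polynomial equations and inequations, so it is constructible by Chevalley's theorem. Suppose that it is Zariski dense. Then it contains a nonempty Zariski open set, and so it is dense in the Euclidean topology. We can therefore choose $z_n\in\mathcal B$ satisfying \eqref{eq:approach}.

Let $z'_n\not\sim z_n$ be corresponding competitors, with columns $v'_n(a)$ and spans $V'_n$. Write
\[
\dim V'_n=2^K-t,\qquad\dim(V_n\cap V'_n)=2^K-t-q,\qquad 24(t+q)<2^K .
\]
Any $s$ of the columns $v'_n(a)$ span at least $s-t$ dimensions. Also, if $U_n$ and $x_nU_n$ both lie in $V'_n$, then
\begin{equation}\label{eq:E}
E_n=\{f\in U_n:\ f\in V_n,\ x_nf\in V_n\}\quad\text{has codimension }m\le2q\text{ in }U_n .
\end{equation}

\emph{Step 1: each competing latent variable approaches a true one.} Fix $k\in[K]$. Take $x_n=z'_{n,k}$, and let $U_n$ be spanned by the $v'_n(a)$ with $a_k=0$. We have $x_n\ne1$, since otherwise $t\ge2^{K-1}$. With $E_n$ as in \eqref{eq:E},
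\[
u-3m\ge2^{K-1}-t-6q>2^{K-2}.
\]
By Lemmas \ref{lem:limit} and \ref{lem:unit}, along a subsequence $z'_{n,k}\to\chi_{e_{\sigma(k)}}$ for some $\sigma(k)\in[K]$.

\emph{Step 2: $\sigma$ is a permutation.} Suppose that $\sigma(k)=\sigma(l)$ with $k\ne l$. Take $x_n=z'_{n,l}/z'_{n,k}$, which tends to $1$. Let $U_n$ be spanned by the $v'_n(a)$ with $(a_k,a_l)=(1,0)$. Then $x_nU_n$ is spanned by the columns with $(a_k,a_l)=(0,1)$, so \eqref{eq:E} applies. We have $x_n\ne1$, since otherwise $t\ge2^{K-2}$. Also $u-2m\ge2^{K-2}-t-4q>0$. This contradicts Lemma \ref{lem:unit}. After permuting the competing latent variables, we may assume that $z'_{n,k}\to\chi_{e_k}$ for all $k\in[K]$.

\emph{Step 3: the intercepts.} Take $x_n=z'_{n,0}$, $U_n=x_n^{-1}V'_n$ and $E_n=x_n^{-1}(V_n\cap V'_n)$. By Step 2, $x_n^{-1}v'_n(a)\to\chi_a$ for every $a$. So $t=0$ and $U_n\to V_*$. Since $x_nE_n\subseteq V_n$ and $2^K>2q$, Lemma \ref{lem:limit} gives $z'_{n,0}\to\chi_\alpha$ for some $\alpha$. Replace $z'_n$ by the equivalent parameter with columns $a\mapsto v'_n(a\oplus\alpha)$. Its intercept term is $v'_n(\alpha)$, which tends to $1$. Its other terms are $(z'_{n,k})^{\pm1}$, which tend to $\chi_{e_k}$. Thus we may assume that $z'_n\to z_*$.

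\emph{Step 4: the contradiction.} All ratios $z'_{n,k}/z_{n,k}$, $0\le k\le K$, now tend to $1$. Taking logarithms gives
\[
v'_n(a)=v_n(a)\exp\{\Delta_n(a)\cdot y\},
\]
where $\Delta_n$ is affine and tends to zero. It is nonzero because $z'_n\ne z_n$. Put $\epsilon_n=\max_a\|\Delta_n(a)\|$. Along a subsequence, $\Delta_n/\epsilon_n$ tends to a nonzero affine map $\Delta$.

Let $f=\sum_a\theta_a\chi_a$ belong to $\lim(V_n\cap V'_n)$. Choose $f_n=\sum_a\theta_{n,a}v'_n(a)\in V_n$ with $f_n\to f$. The limiting columns are independent, so $\theta_{n,a}\to\theta_a$. The functions
\[
\epsilon_n^{-1}\Big(f_n-\sum_a\theta_{n,a}v_n(a)\Big)
\]
belong to $V_n$ and converge to $Lf$. Hence $f\in N_\Delta$. It follows that $N_\Delta$ has codimension at most $q<2^{K-2}$, which contradicts Lemma \ref{lem:tangent}.
\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:flip}]
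Let $\rho_0$ and $\rho_1$ restrict a function to $y_j=0$ and to $y_j=1$, giving functions of the other coordinates. For an exponential $x$, we have $\rho_1x=x_j\rho_0x$. Hence $\rho_0E_n+\rho_1E_n\subseteq\rho_0U_n$, which has dimension at most $u$. Rank cannot increase in a limit, so $\dim(\rho_0E+\rho_1E)\le u$.

Now $\rho_1=\rho_0\tau_j$. By (P1) and (P3), $\rho_0$ is injective on $E+\tau_jE$. Therefore $\dim(E+\tau_jE)\le u$, and
\[
\dim E-\dim(E\cap\tau_jE)=\dim(E+\tau_jE)-\dim E\le m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
By Lemma \ref{lem:flip}, $\dim(E\cap\tau_jE)\ge u-2m>0$ for every $j$.

We first show that $\log|x_{n,j}|$ is bounded for every $j$. Suppose instead that it diverges along a subsequence for some $j$. Put
\[
\lambda_n(y)=\sum_i(y_i-\tfrac12)\log|x_{n,i}| .
\]
Let $\tilde x_n$ be the positive scalar multiple of $x_n$ with $|\tilde x_n|=e^{\lambda_n}$. Along a further subsequence, the cube splits into sets $H_+$, $H_0$ and $H_-$ on which $\lambda_n$ tends to $+\infty$, to a finite limit, and to $-\infty$. The map $y\mapsto\mathbf1-y$ exchanges $H_+$ and $H_-$.

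Suppose that some $f\in E$ is nonzero at a point of $H_+$. Take $f_n\in E_n$ with $f_n\to f$. The norm of $\tilde x_nf_n$ tends to infinity, while its values outside $H_+$ stay bounded. A limit point of $\tilde x_nf_n/\|\tilde x_nf_n\|$ is therefore a nonzero element of $V_*$ supported on $H_+$. This contradicts (P2).

So every $f\in E$ vanishes on $H_+$, and by (P2) also on $H_-$. But $y$ and $y\oplus e_j$ cannot both lie in $H_0$, because the values of $\lambda_n$ at these points differ by $\pm\log|x_{n,j}|$. Hence $E\cap\tau_jE=\{0\}$, a contradiction.

A subsequence of $x_n$ thus converges to an exponential $x$, and $xE\subseteq V_*$. Fix any $j$ and a nonzero $f\in E\cap\tau_jE$. Both $xf$ and $\tau_j(x\,\tau_jf)=(\tau_jx)f$ belong to $V_*$. So does
\[
(\tau_jx)f-x_j\,xf=\big(x_j^{1-2y_j}-x_j\big)\,xf .
\]
This function vanishes on $\{y_j=0\}$, so it is zero by (P3). Again by (P3), $xf$ does not vanish identically on $\{y_j=1\}$. Hence $x_j^{-1}=x_j$.

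It follows that $x$ is a character of $\{0,1\}^J$. Multiplication by $x$ permutes the characters and maps a nonzero element of $V_*$ into $V_*$. Thus $x\chi_a=\chi_{a'}$ for some $a$ and $a'$, and $x=\chi_{a\oplus a'}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
Put $s_i=2y_i-1$. For $f\in N_\Delta$, the function $\sum_is_iL_if=2Lf-\sum_iL_if$ belongs to $V_*$, so it is even. It also changes sign under $y\mapsto\mathbf1-y$, because each $L_if$ is even. Hence
\[
\sum_is_iL_if=0 .
\]
Suppose that $\tau_jf\in N_\Delta$ as well. Write the same identity for $\tau_jf$ and apply $\tau_j$ to it. By (P1), $\tau_j$ commutes with every $L_i$. It changes the sign of $s_j$ and fixes the other $s_i$. We obtain $\sum_{i\ne j}s_iL_if-s_jL_jf=0$. Subtracting the two identities gives $L_jf=0$.

If $\Delta$ is affine and nonzero, some $\Delta_j$ is nonzero on at least half of the cube. Then $2\codim N_\Delta\ge\codim\ker L_j\ge2^{K-1}$.
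\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unit}]
Write $x_n=\chi_\alpha e^{\xi_n\cdot y}$ with $\xi_n\to0$. By \eqref{eq:approach},
\[
x_nv_n(a)=v_n(a\oplus\alpha)\exp\{\Delta_n(a)\cdot y\},\qquad
\Delta_n(a)=\xi_n+\sum_{k:\alpha_k=1}(2a_k-1)\delta_{n,k}.
\]
Put $\epsilon_n=\max_a\|\Delta_n(a)\|$, which tends to zero. It is at least $\|\xi_n\|$, and at least $\|\delta_{n,k}\|$ whenever $\alpha_k=1$. Since $x_n\ne1$, it is positive for large $n$. Along a subsequence, $\Delta_n/\epsilon_n$ therefore tends to a nonzero map of the form
\[
\Delta(a)=\xi+\lambda\sum_{k:\alpha_k=1}(2a_k-1)e_{h(k)},
\]
where $\lambda=\lim1/(n\epsilon_n)<\infty$ if $\alpha\ne0$, and the sum is absent if $\alpha=0$.

Let $f\in E$, and choose $f_n=\sum_a\theta_{n,a}v_n(a)\in E_n$ with $f_n\to f$. The functions
\[
\epsilon_n^{-1}\Big(x_nf_n-\sum_a\theta_{n,a}v_n(a\oplus\alpha)\Big)
\]
belong to $V_n$ and converge to $\chi_\alpha Lf$. Since $\chi_\alpha V_*=V_*$, we get $E\subseteq N_\Delta$. By Lemma \ref{lem:tangent},
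\begin{equation}\label{eq:ker}
E\cap\tau_jE\subseteq\ker L_j\qquad\text{for every }j .
\end{equation}
The left side is nonzero because $u>2m$, so every $\Delta_j$ has a zero on the cube. As $\Delta$ is nonzero, it cannot be constant. Hence $\alpha\ne0$ and $\lambda\ne0$.

Finally, suppose that $\alpha_k=\alpha_l=1$ with $k\ne l$. Because $h$ is injective, $\Delta_{h(k)}$ is a nonconstant function of $a_k$ alone, and $\Delta_{h(l)}$ is a nonconstant function of $a_l$ alone. Thus $\ker L_{h(k)}\cap\ker L_{h(l)}$ has dimension at most $2^{K-2}$. By \eqref{eq:ker}, it contains $E\cap\tau_{h(k)}E\cap\tau_{h(l)}E$, whose dimension is at least $u-3m$ by Lemma \ref{lem:flip}. This is impossible when $u-3m>2^{K-2}$.
\end{proof}

\end{document}
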